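# CONVOLUTIVE POLYTOPIC MATRIX FACTORIZATION: IDENTIFIABILITY FROM A CONSTANT NUMBER OF RECORDS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Polytopic Matrix Factorization (PMF) recovers vectors in a known polytope from their linear mixtures by determinant maximization. Tatli and Erdogan characterized the polytopes for which this succeeds when the vectors are sufficiently scattered and the mixing has no memory. This article extends their theorem to arbitrary lossless convolutive mixing. Suppose that the latent vectors are independent draws from a distribution that can produce a sufficiently scattered sample, and that they are mixed by cyclic convolution in records of length $T$. We show that a number of records independent of $T$ and of the filter suffices for exact recovery. This is optimal up to a constant factor, and it holds even though the sufficient scattering condition fails for the lifted convolutive model. The eligible polytopes are exactly those whose linear symmetries are signed permutations and whose Cartesian factors are aligned with the coordinates.

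***Index Terms*—** Polytopic Matrix Factorization, Bounded Component Analysis, Blind Deconvolution

## 1. INTRODUCTION

Determinant criteria underlie many identifiability results for Nonnegative Matrix Factorization (NMF) [3] and Bounded Component Analysis (BCA) [4]. Tatli and Erdogan [1, 2] extended them to general polytopes through a scattering condition based on the Maximum Volume Inscribed Ellipsoid (MVIE). Theorem 2 of [1] states that sufficiently scattered models are identifiable exactly when all linear symmetries of the polytope are signed permutations. Later work tests this symmetry condition [5], constrains both factors [6], and treats noise for the simplex [7]. All of these results concern memoryless mixing.

For mixing with memory, the closest results are the convolutive BCA theorems for boxes [8] and $\ell_1$-balls [9]. They allow temporal dependence, but rely on vertex-inclusion assumptions for stacked source vectors. For a box, the number of such vertices is exponential in the memory. Other guarantees cover separable convolutive NMF [10] and state-space systems with sparse inputs [11]. The multi-record cyclic model used here is standard in the deconvolution of a scalar sparse source. There, efficient algorithms are known with polynomially many records [12, 13], and two records give uniqueness under coprimeness [14].

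In this article, we treat every polytope and every lossless filter. The main result, Theorem 2, determines all optimal solutions from a constant number of records. It needs only the ellipsoid-containment half of the scattering condition. Theorem 3 deduces the characterization of eligible polytopes, and its case $T=1$ gives both theorems of [1]. Theorem 4 shows that Theorem 2 cannot be obtained by applying [1] to a product polytope.

Three ideas are borrowed. Lemma 3 adapts Ball's proof of the converse of John's theorem [15], together with the comparison of $\ell_1$ and other norms of filter taps used in blind equalization [8, 16]. Lemma 4 uses Maurey's empirical method [17], as applied to Fourier measurements in [18].

Section 2 gives the data model. Section 3 contains the definitions and lemmas, and Section 4 the theorems. Section 5 gives examples, and Section 6 concludes. Table 1 collects the notation.

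| Notation | Meaning |
|---|---|
| $\lVert\cdot\rVert$ | Euclidean or Frobenius norm |
| $\mathcal B$ | Euclidean unit ball |
| $\mathcal E_{\mathcal P}$, $g$ | MVIE of $\mathcal P$ and its center |
| $X^{*,g}$ | $\{u:\langle u,x-g\rangle\le1\ \forall x\in X\}$ |
| $\chi$ | a character (frequency) of the group $\Gamma$ |
| $\operatorname{avg}$ | average over frequencies or over samples |
| $\delta_\tau$ | delay by $\tau$ |
| $z_+$ | $\max(z,0)$ |

Table 1: Notation

## 2. CONVOLUTIVE PMF DATA MODEL

Let $\mathcal P\subset\mathbb R^r$ be a full-dimensional polytope, and let $\Gamma$ be a finite abelian group with $T$ elements, such as $\mathbb Z_T$. We observe $n$ records

$$y_j(t)=(H_g*s_j)(t)=\sum_{\tau\in\Gamma}H_g(\tau)s_j(t-\tau),\qquad j=1,\dots,n,\quad t\in\Gamma,$$

abbreviated as $Y=H_g*S_g$, where

- $H_g:\Gamma\to\mathbb R^{M\times r}$ is *lossless*: $\hat H_g(\chi)=\sum_\tau H_g(\tau)\bar\chi(\tau)$ has rank $r$ for every $\chi$.
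- The vectors $s_j(t)$ are independent, with a common unknown distribution $\mu$ on $\mathcal P$. The components of each vector may be dependent.

For $T=1$ the mixing is that of [1]. In Lemmas 1–3 and Theorems 1 and 3 we also allow ordinary linear convolution. This means $\Gamma=\mathbb Z$, $n=1$, absolutely summable filters, and integration over the unit circle in place of $\operatorname{avg}_\chi$.

For a filter $A$, we put

$$\|A\|_p=(\operatorname{avg}_\chi\|\hat A(\chi)\|^p)^{1/p},\qquad J(A)=\operatorname{avg}_\chi\log|\det\hat A(\chi)|.$$

Records are transformed unitarily: $\hat f_j(\chi)=T^{-1/2}\sum_tf_j(t)\bar\chi(t)$. For a family of records $f=(f_j)$, we put

$$|f|_1=\operatorname{avg}_{j,t}\|f_j(t)\|,\qquad \|f\|_p=\Big(\operatorname{avg}_\chi\big(\operatorname{avg}_j\|\hat f_j(\chi)\|^2\big)^{p/2}\Big)^{1/p}.$$

## 3. FUNDAMENTAL DEFINITIONS AND PROPERTIES

**Definition 3.1.** *Det-Max Criterion:* With $\hat S(\chi)$ denoting the $r\times n$ matrix of transformed records,

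$$\text{maximize }\prod_\chi\det\big(\hat S(\chi)\hat S(\chi)^H\big)\quad\text{subject to }Y=H*S\text{ and all samples of }S\text{ lying in }\mathcal P.$$

For $\Gamma=\mathbb Z$ we use the dual form: minimize $\operatorname{avg}_\chi\log\det(\hat H^H\hat H)$ over lossless $H$, under the same constraints.

For finite $\Gamma$, the objective is a constant multiple of that of [1], evaluated at the *lifted matrix* whose columns are all shifts of the records. If every $\hat S_g(\chi)$ has rank $r$, comparing row spaces shows that the feasible points are the $\mathcal P$-valued signals $A*S_g$ with $A$ an invertible real filter. The objective is then proportional to $e^{2TJ(A)}$.

**Definition 3.2.** *Identifiable Model:* A filter is *trivial* if it only permutes the components, changes their signs, and delays each of them. A model is *identifiable* if every optimal $S$ is the image of $S_g$ under a trivial filter.

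**Definition 3.3.** *Covering and Scattered Distributions:* We call $\mu$ *covering* if, for some sample size, the convex hull $L$ of an independent sample contains $\mathcal E_{\mathcal P}$ with positive probability. We call $\mu$ *scattered* if, with positive probability, the sample satisfies one of the two conditions of [1]:

- Strong scattering: $L=\mathcal P$.
- Sufficient scattering: $L\supset\mathcal E_{\mathcal P}$ and $L^{*,g}\cap\operatorname{bd}(\mathcal E_{\mathcal P}^{*,g})=\operatorname{ext}(\mathcal P^{*,g})$.

For example, any $\mu$ that gives positive mass to each column of a sufficiently scattered matrix is scattered.

**Definition 3.4.** *Splitting and Delayed Symmetry:* A *splitting* of $\mathcal P$ is a linear projection $\Pi$ with $\Pi\mathcal P+(I-\Pi)\mathcal P=\mathcal P$. Consider filters

$$G=\sum_l\Pi_lQ\,\delta_{\tau_l},\tag{1}$$

where the $\tau_l$ are distinct and the $\Pi_l$ are the projections of a direct sum decomposition of $\mathbb R^r$. We call $G$ a *delayed symmetry* if $Q\mathcal P=\mathcal P$ and $\sum_l\Pi_l\mathcal P=\mathcal P$.

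**Definition 3.5.** *Convolutively Eligible Polytope:* As in [1], $\operatorname{ext}(\mathcal P)$ is *permutation-and/or-sign-only invariant* if $Q\mathcal P=\mathcal P$ forces $Q$ to be a signed permutation. We call $\mathcal P$ *convolutively eligible* if, in addition, all its splittings are diagonal matrices.

From now on $\mu$ is covering. The criterion is equivariant under linear changes of the latent coordinates. Except where we refer to trivial filters or eligibility, we therefore choose coordinates with $\mathcal E_{\mathcal P}=g+\mathcal B$. Put

$$x=s-g,\quad \xi=s-\mathbb Es,\quad \mathcal P_0=\mathcal P-g,\quad \mathcal K=\operatorname{conv}(\operatorname{supp}\mu)-g,$$

so that $\mathcal B\subset\mathcal K\subset\mathcal P_0$.

**Definition 3.6.** *Delayed Isometries:* Let $\mathcal G_0$ consist of the filters (1) with $Q$ orthogonal, the $\Pi_l$ orthogonal projections, and $\sum_l\Pi_lQ\mathcal K\subset\mathcal P_0$. Let $\mathcal G$ consist of those that also satisfy $Qg=g$.

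Every $G\in\mathcal G_0$ has a unitary transform, so $J(G)=0$. If $G\in\mathcal G$, then $G*S_g$ is feasible almost surely.

We use the Berry–Esseen theorem, symmetrization, and the following standard results.

- *John's theorem* [15]. There are finitely many unit vectors $a_i$ with $\langle a_i,\cdot\rangle\le1$ on $\mathcal P_0$, and weights $\gamma_i>0$, such that $\sum\gamma_ia_i=0$ and $\sum\gamma_ia_ia_i^\top=I$. In particular $\sum\gamma_i=r$, and the $a_i$ positively span $\mathbb R^r$.
- *Convex concentration* [19]. A convex $\Lambda$-Lipschitz function of independent, uniformly bounded random vectors deviates from its mean by more than $z$ with probability at most $Ce^{-cz^2/\Lambda^2}$.
- *Rosenthal's inequality* [20]. If independent centered Hilbert-space vectors satisfy $\sum\mathbb E\|X_k\|^2\le D$ and $\|X_k\|^2\le D$, then $\mathbb E\|\sum X_k\|^q\le C_qD^{q/2}$ for $q\ge2$.
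- *Contraction* [20]. For independent random signs $\epsilon_k$ and 1-Lipschitz functions with $\phi_k(0)=0$, one has $\mathbb E\sup_z|\sum\epsilon_k\phi_k(z_k)|\le2\,\mathbb E\sup_z|\sum\epsilon_kz_k|$ over any bounded set of vectors $z$.

Constants $c,C>0$ may depend on $\mathcal P$, $\mu$ and the parameters of a statement, but never on $\Gamma$ or $n$. A statement holds *with high confidence* if, for every $\omega>0$, its constants can be chosen so that it has probability at least $1-\omega$ for all finite $\Gamma$ and all even $n$ above a threshold independent of $\Gamma$.

The covariance of $\xi$ is positive definite. Comparing second and fourth moments and using Jensen's inequality therefore gives, for all $A$ and $y$,

$$c\|A\|_2\le\mathbb E\|(A*\xi)(0)+y\|,\qquad \mathbb E\|(A*\xi)(0)\|^2\le C\|A\|_2^2.\tag{2}$$

Here $(A*\xi)(0)$ refers to any one record.

**Lemma 1.** *On Contact Normals: Let $\mathcal N$ be the set of unit vectors $u$ with $\langle u,\cdot\rangle\le1$ on $\mathcal K$, and let $F_u=\{z:\langle u,z\rangle=1\}$. Then $\mathcal N$ is finite. For $u\in\mathcal N$, the law of $x$ restricted to $F_u$ is nonzero, and its support affinely spans $F_u$. Moreover, there is a function $\lambda_u$, zero off $F_u$ and between two positive constants on $F_u\cap\mathcal P_0$, with $\mathbb E\lambda_u(x)=1$ and $\mathbb E[\lambda_u(x)x]=u$.*

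*Proof.* Take a sample of $x$ whose hull $L$ contains $\mathcal B$, and let $u\in\mathcal N$. A hyperplane supporting $L$ at $u$ also supports $\mathcal B$, so it equals $F_u$. Thus $L\cap F_u$ is a facet with $u$ in its relative interior, and $\mathcal N$ is finite.

Almost surely, all sample points in $F_u$ belong to the support of the restricted law. Hence this support spans $F_u$, and its hull has $u$ in its relative interior. The function $z\mapsto\mathbb E[1_{F_u}(x)e^{\langle z,x-u\rangle}]$ is therefore coercive on $u^\perp$. At a minimizer, the normalized integrand is the required $\lambda_u$. □

**Lemma 2.** *On Delayed Isometries: Let $G\in\mathcal G_0$. Every unit vector $a$ with $\langle a,\cdot\rangle\le1$ on $\mathcal P_0$ lies in the range of one $\Pi_l$ and satisfies $Q^\top a\in\mathcal N$. Hence $Q$ and the $\Pi_l$ belong to finite sets independent of $\Gamma$. If $\mu$ is scattered, every $G\in\mathcal G$ is a delayed symmetry.*

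*Proof.* We have

$$1\ge\sum_l\max_{z\in\mathcal K}\langle Q^\top\Pi_la,z\rangle\ge\sum_l\|\Pi_la\|\ge1.$$

Since also $\sum_l\|\Pi_la\|^2=1$, exactly one $\Pi_la$ is nonzero, and $Q^\top a\in\mathcal N$. Finiteness follows because the $a_i$ span $\mathbb R^r$.

Under sufficient scattering, $\mathcal N$ is the set of all facet normals of $\mathcal P_0$, and all facets touch $\mathcal B$. Applying the first claim to each normal gives $\sum_l\Pi_lQ\mathcal P_0\subset\mathcal P_0$. Under strong scattering this inclusion holds by definition. It implies $Q\mathcal P_0\subset\mathcal P_0$, with equality by volume. Finally, $Qg=g$ transfers these identities to $\mathcal P$. □

**Lemma 3.** *Rigidity of Nearly Feasible Filters: For all $C_0,\delta>0$ there is $\varepsilon>0$, independent of $\Gamma$, with the following property. If $\|A\|_2\le C_0$, $J(A)\ge-\varepsilon$, and $\mathbb E\operatorname{dist}((A*\xi)(0)+y,\mathcal P_0)\le\varepsilon$ for some $y$, then $\|A-G\|_2\le\delta$ for some $G\in\mathcal G_0$.*

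*Proof.* Suppose that $(\Gamma_k,A_k,y_k)$ are counterexamples with $\varepsilon_k\to0$. List the taps $B_{k,l}=A_k(\tau_{k,l})$ by decreasing norm, padding with zeros. Then $\|B_{k,l}\|\le C_0/\sqrt l$, and $(A_k*\xi)(0)$ has the law of $\sum_lB_{k,l}\xi_l$ for independent copies $\xi_l$.

By Jensen's inequality, deleting terms from this sum does not increase the expected distance. In particular, $(y_k)$ is bounded. Pass to a subsequence with $y_k\to y$ and $B_{k,l}\to B_l$ for every $l$.

The taps converge in $\ell_2$. Otherwise, along a subsequence, there are $m_k\to\infty$ with $\sum_{l>m_k}\|B_{k,l}\|^2\ge c$. By Lindeberg's theorem, a further subsequence of $y_k+\sum_{l>m_k}B_{k,l}\xi_l$ converges in law to a nonconstant Gaussian vector. This vector would be supported in the bounded set $\mathcal P_0$, which is impossible.

Keeping only the first $m$ terms gives $\sum_{l\le m}B_l\mathcal K+b_m\subset\mathcal P_0$, where $b_m=y-\sum_{l\le m}B_l\mathbb Ex$. Since $\mathcal B\subset\mathcal K$,

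$$\sum_{l\le m}\|B_l^\top a_i\|\le1-\langle a_i,b_m\rangle,\quad\text{and hence}\quad\sum_i\gamma_i\sum_l\|B_l^\top a_i\|\le r.\tag{3}$$

Let $\sigma_1,\dots,\sigma_r$ be the singular values of $\hat A_k(\chi)$, and put $\varphi(\sigma)=\sigma-1-\log\sigma\ge0$. John's decomposition gives $\operatorname{tr}(\hat A_k\hat A_k^H)^{1/2}\le\sum_i\gamma_i\|\hat A_k^Ha_i\|$. Averaging and using Parseval's identity, we obtain

$$r+J(A_k)+\operatorname{avg}_\chi\sum_\nu\varphi(\sigma_\nu)\le\sum_i\gamma_i\Big(\sum_l\|B_{k,l}^\top a_i\|^2\Big)^{1/2}.\tag{4}$$

Comparing the limit of (4) with (3) has two consequences. First, $\operatorname{avg}_\chi\sum_\nu\varphi(\sigma_\nu)\to0$. Second, for each $i$ there is an index $l(i)$ such that $B_l^\top a_i=0$ for $l\ne l(i)$. Thus only finitely many $B_l$ are nonzero.

Put $u_i=B_{l(i)}^\top a_i$ and $G_k=\sum_lB_l\delta_{\tau_{k,l}}$. Then $\|A_k-G_k\|_2\to0$. As $\hat G_k$ is uniformly bounded, $\hat G_k\hat G_k^H\to I$ in mean. Now

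$$a_i^\top\hat G_k\hat G_k^Ha_{i'}=\chi(\tau_{k,l(i')}-\tau_{k,l(i)})\langle u_i,u_{i'}\rangle.$$

If $l(i)=l(i')$, this gives $\langle u_i,u_{i'}\rangle=\langle a_i,a_{i'}\rangle$. Otherwise, averaging over $\chi$ gives $\langle a_i,a_{i'}\rangle=0$, and taking absolute values gives $\langle u_i,u_{i'}\rangle=0$.

Therefore $Q=\sum_lB_l$ is orthogonal and $B_l=\Pi_lQ$, where $\Pi_l$ projects orthogonally onto $\operatorname{span}\{a_i:l(i)=l\}$. For large $m$, (3) now gives $\langle a_i,b_m\rangle\le0$ for all $i$, so $b_m=0$. Hence $G_k\in\mathcal G_0$ for large $k$, a contradiction. □

With few records, some frequencies are poorly excited, so a feasible filter can have a large gain there. The next lemma controls these gains.

**Lemma 4.** *Output Size Controls the Filter: Let $1<p<2$. With high confidence, $\|A\|_p\le C_p|A*\xi+\beta|_1$ for all filters $A$ and all $\beta\in\mathbb R^r$.*

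*Proof.* Put $m=n/2$, $\zeta_j=\xi_{2j}-\xi_{2j-1}$ and $Z(\chi)=m^{-1/2}[\hat\zeta_1(\chi)\ \cdots\ \hat\zeta_m(\chi)]$. Let $\sigma(\chi)$ be the $r$th singular value of $Z(\chi)$.

*Step 1: for each $q$, with high confidence $\operatorname{avg}_\chi\sigma^{-q}\le C_q$.*

For a unit row vector $w\in\mathbb C^r$, the real or the imaginary part of $w\hat\zeta_j(\chi)$ has variance at least $c$, and its independent summands are bounded by $C/\sqrt T$. By Berry–Esseen, $\Pr(|w\hat\zeta_j(\chi)|\le z)\le Cz$ for $z\ge T^{-1/2}$.

The smallest singular value of an $r\times r$ matrix is at least $r^{-1/2}$ times the least distance from a column to the span of the others. So the same small-ball bound holds for the smallest singular value of a block of $r$ columns $\hat\zeta_j(\chi)$. Take $b=\lfloor m/r\rfloor$ disjoint blocks. If $\sigma(\chi)\le z$, at least half of them have smallest singular value at most $2\sqrt r\,z$. Thus

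$$\Pr(\sigma(\chi)\le z)\le(C_1z)^{b/2}\qquad(z\ge T^{-1/2}).$$

If $T\ge4C_1^2$, then $\min_\chi\sigma\ge T^{-1/2}$ except with probability $C_1^22^{2-b/2}$. Also $\mathbb E\min(\sigma^{-1},\sqrt T)^q\le C_q$ for $b\ge2q+2$, so Markov's inequality proves the claim. If $T<4C_1^2$, the law of large numbers gives $\min_\chi\sigma\ge c$ with high confidence.

*Step 2: a weak-type bound.* For a one-row filter $A_1$, let $f_j=A_1*\zeta_j$. Write $\mathbf f(\chi)=m^{-1/2}(\hat f_j(\chi))_j=\hat A_1(\chi)Z(\chi)$, and let $f_k^*$ be the $k$th largest value of $\|\mathbf f(\chi)\|$. We claim that, for a large constant $\kappa$ depending on $p$, with high confidence

$$f_k^*\le\kappa(T/k)^{1/p}|f|_1\quad\text{for all }A_1\text{ and }k.\tag{5}$$

If (5) fails, rescale so that $|f|_1\le1$ and $\max_kf_k^*(k/T)^{1/p}=\kappa$. Fix a maximizing $k$, and put

$$h=\kappa(T/k)^{1/p},\qquad D=h^{1+p/2},\qquad N=mT.$$

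At least $k$ frequencies have $\|\mathbf f\|\ge h$, and at most $16k$ have $\|\mathbf f\|\ge h/4$. Since $\|\mathbf f(\chi)\|\le\sqrt N|f|_1$, we have $D\le h^2\le N$.

Round each entry of $f$, independently and without bias, to a neighboring multiple of $D$. Call the result $\tilde f$. Then $\mathbb E|\tilde f|_1\le1$, and each rounding error has size at most $D$ and variance at most $D|f_j(t)|$. Thus $\tilde{\mathbf f}(\chi)-\mathbf f(\chi)$ is a sum of independent centered vectors, with total variance at most $D$ and norms at most $D/\sqrt N\le\sqrt D$.

Fix $\varepsilon\le1/4$, to be chosen depending only on $\mu$. Call $\chi$ *exceptional* if $\|\tilde{\mathbf f}(\chi)-\mathbf f(\chi)\|>\varepsilon h$. By Rosenthal's inequality with $q=8/(2-p)$, the expected number of exceptional frequencies is at most

$$C_q\varepsilon^{-q}Th^{-2}\le C_q\varepsilon^{-q}\kappa^{-p}k\le k/8$$

for large $\kappa$. So some rounding has $|\tilde f|_1\le4$ and at most $k/2$ exceptional frequencies.

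The vector $\tilde f/D\in\mathbb Z^N$ has $\ell_1$-norm at most $4N/D$. For a given $k$, the number of such vectors is at most

$$D^{4N/D}\Big(\sum_{z\in\mathbb Z}D^{-|z|}\Big)^N\le e^{C(N/D)\log D}\le e^{C_p\kappa^{-p}mk}.$$

The set $\tilde\Omega=\{\chi:\|\tilde{\mathbf f}(\chi)\|\ge h/2\}$ is determined by $(k,\tilde f)$ and has at most $17k$ elements. It contains a set $\Omega$ of nonexceptional frequencies with $\|\mathbf f\|\ge h$ and $k/2\le|\Omega|\le k$.

For $\chi\in\Omega$, let $P_\chi$ be the orthogonal projection of rank $m-1$ that annihilates the row $\tilde{\mathbf f}(\chi)$. Then $\|\mathbf f(\chi)P_\chi\|\le\varepsilon\|\mathbf f(\chi)\|$. Replace the direction of $\hat A_1(\chi)$ by a point $w_\chi$ of a fixed $\varepsilon$-net of the unit sphere of $\mathbb C^r$. This gives

$$\sum_{\chi\in\Omega}\|w_\chi Z(\chi)P_\chi\|^2\le4\varepsilon^2\sum_{\chi\in\Omega}\|Z(\chi)\|^2.\tag{6}$$

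Now fix $(k,\tilde f,\Omega,w)$ and let $\zeta$ be random. The columns of $Z(\chi)$ are independent and centered. So the sum on the left of (6) has mean at least $ck$, and the sum on the right has mean at most $Ck$. By Parseval's identity, their square roots are convex $m^{-1/2}$-Lipschitz functions of $\zeta$, and hence have variance at most $C/m$. For small $\varepsilon$ and large $m$, convex concentration bounds the probability of (6) by $Ce^{-cmk}$. Hence (5) fails with probability at most

$$\sum_{k\ge1}e^{C_p\kappa^{-p}mk}\,2^{17k}\,(3/\varepsilon)^{2rk}\,Ce^{-cmk}.$$

This is arbitrarily small if we take first $\kappa$ and then $m$ large.

*Step 3.* Choose $p<p_1<p_2<2$, and let $A_1$ be a row of $A$. By (5) with exponent $p_2$,

$$\|f\|_{p_1}\le C|f|_1\le2C|A*\xi+\beta|_1.$$

Since $\|\hat A_1(\chi)\|\le\|\mathbf f(\chi)\|/\sigma(\chi)$, Step 1 and Hölder's inequality finish the proof. □

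Let $e_j(t)=(1\{x_j(t)\in F_u\})_{u\in\mathcal N}$. A *test function* is a difference $\psi$ of two convex Lipschitz functions on $\mathbb R^r\times\mathbb R^{\mathcal N}$. We write

$$\Psi_A(y)=\mathbb E\,\psi\big((A*\xi)(0)+y,\,e(0)\big).$$

For a conjugation-invariant frequency set $\Omega$, let $V_\Omega$ be the space of families $v_j(t)=w_j(t)+\beta$, where each $\hat w_j$ is supported in $\Omega$ and $\beta\in\mathbb R^r$. Its dimension is at most $rn|\Omega|+r$.

**Lemma 5.** *Uniform Law of Large Numbers: Given a test function $\psi$ and $\varepsilon,R>0$, there is $\theta_0>0$ such that, with high confidence,*

$$\big|\operatorname{avg}_{j,t}\psi(A*\xi+v,e)-\operatorname{avg}_{j,t}\Psi_A(v_j(t))\big|\le\varepsilon$$

*for all $A$, $\Omega$ and $v\in V_\Omega$ with $|v|_1\le R$ and*

$$(1+\|A\|_\infty)^2\Big(\frac{|\Omega|}T+\frac{\log n}n\Big)\le\theta_0.\tag{7}$$

*Proof.* Fix a power of two $B$, and consider filters with $B/2<1+\|A\|_\infty\le B$. For fixed $(A,v)$, the second average is the expectation of the first. The first is a difference of convex $CB/\sqrt{nT}$-Lipschitz functions of the independent vectors $(\xi_j(t),e_j(t))$. So a deviation above $\varepsilon/2$ has probability at most $Ce^{-cnT/B^2}$.

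Replacing $(A,v)$ by $(\tilde A,\tilde v)$ changes both averages by at most $C(\|A-\tilde A\|_\infty+|v-\tilde v|_1)$. Take nets of a small constant mesh in these two norms, for each of the at most $2^T$ sets $\Omega$. By the volumetric bound and (7), the logarithm of their total size is at most

$$C\big(T\log(2B)+n\max|\Omega|\big)\le C\theta_0nT/B^2.$$

For small $\theta_0$, the failure probability for this $B$ is at most $Ce^{-cnT/(2B^2)}\le C/n$. By (7), at most $\log_2n$ values of $B$ occur. □

Fix $R_0\ge1$ with $\mathcal P_0\subset R_0\mathcal B$.

**Lemma 6.** *From Samples to Expectations: There is $C_0$ such that, for every test function $\psi\ge0$ and $\varepsilon\in(0,1)$, the following holds with high confidence. Let $d=A*\xi+\beta$ satisfy $|d|_1\le R_0$ and $\psi(d_j(t),e_j(t))=0$ for all $j,t$. Then there are $y\in\mathbb R^r$ and a conjugation-invariant set $\Omega$ such that the filters given by $\hat A''=\hat A\,1_\Omega$ and $A'=A-A''$ satisfy*

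1. $|\Omega|\le\varepsilon T$ *and* $\|A''\|_{3/2}\le\varepsilon$;
2. $\|A'\|_2\le C_0$ *and* $|A'*\xi|_1\le C_0\|A'\|_2+\varepsilon$;
3. $\|y\|\le C_0$ *and* $\Psi_{A'}(y)\le\varepsilon$.

*Proof.* We use Lemma 5 for $\psi$ and for the test function $(z,e)\mapsto\|z\|$. The accuracy $\varepsilon'$ is a small constant multiple of $\varepsilon$, and $R$ is a large constant independent of $\psi$ and $\varepsilon$. Let $\theta\le1/2$ be a small constant multiple of the resulting $\theta_0$.

Put $\Omega_B=\{\chi:\|\hat A(\chi)\|>B\}$ and $\eta(B)=|\Omega_B|/T$. Lemma 4 gives $\|A\|_{7/4}\le C$. So claim 1 holds with $\Omega=\Omega_B$ for all $B$ above a constant $B_0\ge1$.

Let $\Phi(B)=1+\operatorname{avg}_\chi\min(\|\hat A\|,B)^2$. Then $\Phi(B)-\Phi(B/2)\ge\frac34B^2\eta(B)$. Thus $B^2\eta(B)>\theta\Phi(B)$ implies

$$\Phi(B)\ge(1+3\theta/4)\Phi(B/2).$$

On the other hand, choose $p$ with $2^{2-p}=1+\theta/2$. Lemma 4 gives $\Phi(B)\le C_pB^{2-p}$, a strictly slower growth rate. Hence there is a constant $B_1$ such that some $B\in[B_0,B_1]$ satisfies

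$$B^2\eta(B)\le\theta\rho^2,\qquad\rho^2:=\Phi(B).$$

Take $\Omega=\Omega_B$. From $\rho^2=1+\|A'\|_2^2+B^2\eta(B)$ we get $\|A'\|_2\le\rho\le2(1+\|A'\|_2)$. Also $\rho^2\le2B^2$, so $(1+B/\rho)^2\eta(B)\le6\theta$. Thus $A'/\rho$ satisfies (7) for large $n$.

Lemma 5 for the norm, with $v=0$, and (2) give

$$|A'*\xi|_1\le C\|A'\|_2+\varepsilon'\rho.$$

So $v=d-A'*\xi\in V_\Omega$ satisfies $|v/\rho|_1\le C$. A second application, to $(A'/\rho,v/\rho)$, gives

$$R_0\ge|d|_1\ge c\|A'\|_2-\varepsilon'\rho.$$

For small $\varepsilon'$, this bounds $\|A'\|_2$, $\rho$ and $|v|_1$ by a constant $C_2$ independent of $\psi$ and $\varepsilon$. Claim 2 follows.

Now $(1+B)^2\eta(B)\le4C_2^2\theta$, so $A'$ itself satisfies (7). Lemma 5 for $\psi$ gives $\operatorname{avg}\Psi_{A'}(v_j(t))\le\varepsilon'$. By Markov's inequality, some $y=v_j(t)$ has both $\|y\|\le3C_2$ and $\Psi_{A'}(y)\le3\varepsilon'$. □

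**Lemma 7.** *First-Order Loss in Feasible Directions: Let $Q$ be orthogonal, with $u_i=Q^\top a_i\in\mathcal N$ for all $i$. With high confidence, every $d=\Delta*x+b$ satisfying*

$$\langle u_i,d_j(t)\rangle\le0\quad\text{whenever }x_j(t)\in F_{u_i}\tag{8}$$

*has $\operatorname{tr}\Delta(0)\le-c|d|_1$. Here $\Delta(0)$ is the tap at delay zero.*

*Proof.* If $d=0$, then $\Delta=0$ by Lemma 4. Otherwise, normalize so that $|d|_1=1$, and write $d=\Delta*\xi+\beta$. The function

$$\psi(z,e)=\sum_i\big(\min(\langle u_i,z\rangle,e_{u_i})\big)_+$$

is a test function, because $(\min(a,b))_+=a_++b_+-\max(a,b,0)$. It vanishes on the samples by (8). Take $\Delta',\Delta'',y$ from Lemma 6, with $\varepsilon$ to be chosen. The constants below do not depend on $\varepsilon$.

*Step 1: a trace bound.* Write

$$X_i=\langle u_i,(\Delta'*\xi)(0)+y\rangle=L_i(x(0))+W_i.$$

Here $L_i(z)=\langle u_i,\Delta'(0)z+b'\rangle$ with $b'=y-\Delta'(0)\mathbb Ex$, and $W_i$ is centered and independent of $x(0)$. Let $1_i$ be the indicator of $x(0)\in F_{u_i}$.

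We have $\mathbb E[1_i\min((X_i)_+,1)]\le\varepsilon$ and $\mathbb EX_i^2\le C$. By Cauchy–Schwarz, $\mathbb E[1_i(X_i)_+]\le C\sqrt\varepsilon$. John's decomposition, Lemma 1 and the identity $X=2X_+-|X|$ give

$$\operatorname{tr}\Delta'(0)=\sum_i\gamma_iL_i(u_i)=\sum_i\gamma_i\mathbb E[\lambda_{u_i}(x(0))X_i]\le C\sqrt\varepsilon-c\sum_i\mathbb E[1_i|X_i|].$$

By Jensen's inequality and independence, $\mathbb E[1_i|X_i|]$ is at least both $\mathbb E[1_i|L_i(x(0))|]$ and $c\,\mathbb E|W_i|$. By (2), $\sum_i\mathbb E|W_i|\ge c(\sum_{\tau\ne0}\|\Delta'(\tau)\|^2)^{1/2}$.

Moreover, $\sum_i\mathbb E[1_i|L_i(x(0))|]$ is a norm of the pair $(\Delta'(0),b')$. Indeed, if it vanishes, then each $L_i$ vanishes on $F_{u_i}$ by Lemma 1. So $\Delta'(0)z+b'$ vanishes at every vertex of the bounded polytope $\bigcap_i\{z:\langle u_i,z\rangle\le1\}$, and hence identically. Since $|\operatorname{tr}\Delta''(0)|\le C\varepsilon$, we obtain

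$$\operatorname{tr}\Delta(0)\le C\sqrt\varepsilon-c\|\Delta'\|_2.\tag{9}$$

*Step 2: $\|\Delta'\|_2\ge c$.* Let $\alpha_i=\Pr(x\in F_{u_i})>0$. With high confidence, for all families $w$, all $\beta$ and all $i$,

$$\big|\operatorname{avg}_{j,t}(e_{u_i}-\alpha_i)\langle u_i,w+\beta\rangle_+\big|\le C\Big(\|w\|_{4/3}+\frac{\|\beta\|}{\sqrt{nT}}\Big).\tag{10}$$

To see this, take the supremum over the set where the bracket on the right is at most one. By symmetrization, contraction, Parseval's identity and Hölder's inequality, its expectation is at most $C(\mathbb E\|\epsilon\|_4+\sqrt{nT}\,\mathbb E|\operatorname{avg}\epsilon|)\le C$, where $\epsilon_j(t)$ are independent signs. Markov's inequality gives (10). Similarly, Rosenthal's inequality gives $\|\xi\|_{12}\le C$ with high confidence.

Take $w=\Delta''*\xi$ and $v=w+\beta=d-\Delta'*\xi$. Then

$$\|w\|_{4/3}\le\|\Delta''\|_{3/2}\|\xi\|_{12}\le C\varepsilon,\qquad\|\beta\|\le|v|_1+\|\operatorname{avg}w\|\le|v|_1+T^{1/4}\|w\|_{4/3}.$$

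By (8), (10) and the positive spanning property of the $u_i$,

$$C|\Delta'*\xi|_1\ge\sum_i\operatorname{avg}\big(e_{u_i}\langle u_i,v\rangle_+\big)\ge(c-C/\sqrt n)|v|_1-C\varepsilon.$$

Since $|v|_1\ge1-|\Delta'*\xi|_1$, we get $|\Delta'*\xi|_1\ge c$ for small $\varepsilon$ and large $n$. Claim 2 of Lemma 6 gives $\|\Delta'\|_2\ge c$. Insert this in (9) and take $\varepsilon$ small. □

## 4. CONVOLUTIVE PMF

We begin with the simpler case of one infinite record.

**Theorem 1.** *Det-Max Solutions for Linear Convolution: Let $\mu$ be covering and $\Gamma=\mathbb Z$. Almost surely, for every lossless $H_g$, the optimal factors are exactly $S=G*S_g$ with $G\in\mathcal G$.*

*Proof.* Almost surely, the shifts of $S_g$ are dense in $(\operatorname{supp}\mu)^{\mathbb Z}$ for the product topology. On this event, an absolutely summable filter that annihilates $S_g$ is zero.

Let $(H,S)$ be feasible. By Wiener's lemma, $H$ has an absolutely summable left inverse. So $S=A*S_g$ for an absolutely summable $A$, and then $H_g=H*A$. The objective to be minimized is therefore a constant minus $2J(A)$. By density, $A$ maps $(\operatorname{supp}\mu)^{\mathbb Z}$ into $\mathcal P^{\mathbb Z}$.

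If $J(A)\ge0$, Lemma 3 places $A$ in the closure of $\mathcal G_0$. This set is closed, since its taps take finitely many values by Lemma 2. So $A\in\mathcal G_0$. Feasibility now gives $\mathcal B+Qg-g\subset\mathcal P_0$, and testing against the $a_i$ yields $Qg=g$. Conversely, every $G\in\mathcal G$ gives a feasible pair with $J(G)=0$. □

The main theorem reaches the same conclusion from finitely many samples.

**Theorem 2.** *Det-Max Solutions from a Constant Number of Records: Let $\mu$ be covering. There is $n_0=n_0(\mathcal P,\mu)$ such that, for every finite abelian group $\Gamma$ and every $n$, the following holds with probability at least $1-2^{-\lfloor n/n_0\rfloor}$. For every lossless $H_g$, the optimal factors are exactly $S=G*S_g$ with $G\in\mathcal G$.*

*Proof.* We first show that, with high confidence,

$$A*S_g\text{ is }\mathcal P\text{-valued and }J(A)\ge0\quad\Longrightarrow\quad A\in\mathcal G.\tag{11}$$

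Take the event of Lemma 4 with $p=3/2$, and the events of Lemma 7 for the finitely many orthogonal $Q$ with all $Q^\top a_i\in\mathcal N$. Fix $\delta>0$, small in terms of their constants.

*Localization.* Let $A$ satisfy the hypothesis of (11). Then $A*S_g-g$ is $\mathcal P_0$-valued and has the form $A*\xi+\beta$. Apply Lemma 6 with $\psi(z,e)=\operatorname{dist}(z,\mathcal P_0)$. Let $A^\circ$ have transform $\hat A$ off $\Omega$ and $I$ on $\Omega$. Since $\log|\det\hat A|\le r\|\hat A\|$, we have

$$J(A^\circ)\ge-r\varepsilon,\qquad\|A^\circ-A'\|_2\le\sqrt{r\varepsilon},\qquad\Psi_{A^\circ}(y)\le C\sqrt\varepsilon.$$

For small $\varepsilon$, Lemma 3 gives $G\in\mathcal G_0$ with $\|A^\circ-G\|_2\le\delta/2$, and hence $\|A-G\|_{3/2}\le\delta$.

*Exactness.* Put $\Delta=G^{-1}*A-I\delta_0$. Since $\hat G$ is unitary, $\|\Delta\|_{3/2}\le\delta$ and $J(I\delta_0+\Delta)=J(A)$. Define

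$$d=G^{-1}*(A*S_g-g)-x=\Delta*x+b,\qquad b=Q^\top\Big(\sum_\tau A(\tau)g-g\Big).$$

By Lemma 2, each $a_i$ lies in the range of one $\Pi_l$. With $u_i=Q^\top a_i$, it follows that

$$\langle u_i,x_j(t)+d_j(t)\rangle=\langle a_i,(A*s_j)(t+\tau_l)-g\rangle\le1.$$

Thus (8) holds. Apply the inequality $\log|1+z|\le\operatorname{Re}z+2|z|^{3/2}$ to the eigenvalues of $\hat\Delta(\chi)$. Lemmas 7 and 4 then give

$$0\le J(A)\le\operatorname{tr}\Delta(0)+C\|\Delta\|_{3/2}^{3/2}\le(-c+C\sqrt\delta)\,|d|_1.$$

By the choice of $\delta$, we get $d=0$. Lemma 4 gives $\Delta=0$, and therefore $b=0$. So $A=G$ and $Qg=g$, which proves (11).

*Probability.* Choose an even $n_0$ for which (11) has probability at least $1/2$ for every $\Gamma$. Adding records preserves (11). Splitting the data into $\lfloor n/n_0\rfloor$ independent groups gives the stated probability.

*Rank.* It remains to check that (11) forces every $\hat S_g(\chi)$ to have rank $r$, so that the parametrization after Definition 3.1 applies. Suppose that $w^H\hat S_g(\chi)=0$ with $w\ne0$, taking $w$ real if $\chi$ is real. Let $\hat A$ equal $I+ww^H$ at $\chi$, its conjugate at $\bar\chi$, and $I$ elsewhere. Then $A*S_g=S_g$ and $J(A)>0$, contrary to (11). □

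**Theorem 3.** *Characterization of Polytopes that are Identifiable under Convolutive Mixing: Let $\mu$ be scattered. On the event of Theorem 1 or 2, the optimal factors are exactly the images of $S_g$ under the delayed symmetries of $\mathcal P$. If $|\Gamma|>1$, the model is identifiable if and only if $\mathcal P$ is convolutively eligible. If $|\Gamma|=1$, it is identifiable if and only if $\operatorname{ext}(\mathcal P)$ is permutation-and/or-sign-only invariant.*

*Proof.* By Lemma 2, every optimal filter is a delayed symmetry. Conversely, a delayed symmetry is feasible and has $|\det\hat G|=|\det Q|=1$, so it is optimal. On either event, $G*S_g$ determines $G$. Identifiability therefore means that every delayed symmetry is trivial. This settles the case $|\Gamma|=1$.

"If" part: each $\Pi_l$ in a delayed symmetry is a splitting. So the $\Pi_l$ are diagonal and $Q$ is a signed permutation, which makes $G$ trivial.

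"Only if" part: if $Q\mathcal P=\mathcal P$, then $Q\delta_0$ is trivial, so $Q$ is a signed permutation. If $\Pi$ is a splitting and $\tau\ne0$, then $\Pi\delta_0+(I-\Pi)\delta_\tau$ is trivial. Each row then vanishes in $\Pi$ or in $I-\Pi$, so $\Pi$ is diagonal. □

To recover the deterministic theorems of [1], with identifiability up to signs and permutation, take $T=1$ and let $\mu$ be uniform on the columns of a strongly or sufficiently scattered matrix. Some sample satisfies (11), and hence so does the full matrix.

For $n<r$ the Det-Max objective vanishes identically, so at least $rT$ samples are needed. Theorem 2 matches this order in $T$. The next result shows that the condition of [1] fails at this sample size.

**Theorem 4.** *Failure of Sufficient Scattering for the Lifted Model: Fix $n$ and let $\Gamma=\mathbb Z_T$. The probability that the hull of the lifted matrix contains the MVIE of $\mathcal P^T$ tends to zero as $T\to\infty$.*

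*Proof.* Placing the $a_i$ in each of the $T$ blocks gives a John decomposition for $\mathcal P_0^T$, so its MVIE is the unit ball [15]. Test the containment with the unit vector whose first component at time $t$ is $\sqrt{2/T}\cos(2\pi kt/T)$, where $1\le k<T/2$. Containment requires that, for some $j$, the first component of $\hat\xi_j$ at frequency $k$ has modulus at least $1/\sqrt2$.

Fix $m$. For $k\le m$ and $j\le n$, these components converge jointly to independent, identically distributed centered complex Gaussians. Let $q>0$ be the probability that one of them has modulus below $1/\sqrt2$. The upper limit of the containment probability is at most $(1-q^n)^m$, and $m$ is arbitrary. □

## 5. EXAMPLE

If $\Pi$ is a splitting, every facet normal of $\mathcal P$ is an eigenvector of $\Pi^\top$. So all splittings are diagonal whenever each coordinate axis is normal to a facet. Consequently, $[-1,1]^r$, $[0,1]^r$ and the nonnegative part of the $\ell_1$-ball are convolutively eligible. So is the example of [1],

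$$s_1,s_2\ge0,\qquad s_1+s_2\le1,\qquad|s_3|\le1.$$

There, $s_1$ and $s_2$ are recovered with a common delay, and $s_3$ with its own.

For the $\ell_1$-ball, the facet normals are the $2^r$ sign vectors. Two complementary subspaces of dimensions $k$ and $r-k$ contain at most $2^k+2^{r-k}$ of them. For $r\ge3$ the only splittings are therefore $0$ and $I$, and all components are recovered with one common delay.

For $r=2$, the $\ell_1$-ball is eligible in the sense of [1], but it is not convolutively eligible. It is the square $|s_1+s_2|\le1$, $|s_1-s_2|\le1$. Delaying $s_1-s_2$ while keeping $s_1+s_2$ gives an optimal solution in which the components are mixed.

## 6. CONCLUSION

Sufficient scattering of the individual latent vectors is enough for the Det-Max criterion to undo an arbitrary lossless convolution, and the number of records needed does not grow with their length. Memory adds exactly one requirement on the polytope: its Cartesian factors must be aligned with the coordinates.

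The results assume noiseless data and independence over time, and they concern global optima rather than an algorithm. The finite-sample theorem is for cyclic convolution. The constant $n_0$ is not explicit, because Lemma 3 uses compactness.
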